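\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Po}{\operatorname{Po}}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
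\newcommand{\Ret}{\mathsf{Ret}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}

\title{Finite Retrieval Certificates for Bayesian In-Context Learning\\
and an Exact Criterion for Emergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We solve two problems about learning from a random context. The first is locality: which features of the example inputs decide how well a query can be answered? For every prior over tasks with a finite label alphabet, every input distribution and every context length, we prove that the Bayes loss of a typical query is approximately determined by a bounded number of examples. These examples are found by a bounded number of hops from the query in an explicit sparse graph, defined by pairwise conditional mutual information. The other inputs can be redrawn at random. The bounds depend only on the alphabet, the loss and the accuracy. The second problem is emergence: when does confidence itself jump as the context grows? For linear tasks over a fixed finite field and arbitrary input distributions, we show that three conditions are equivalent: typical queries have sharp forcing thresholds; single examples have negligible effect; and the rank of the context asymptotically attains the upper bound imposed by subspaces. No symmetry is assumed. For general monotone properties, and even for a single prescribed linear query, such a reduction to single examples is false. The proof combines Poisson analysis with a low-entropy quantum encoding of the labels, adapted from lower bounds for locally decodable codes.
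\end{abstract}

\section{Introduction}

This paper describes how the value of a random context depends on the inputs it contains. Alpay and Alakkad \cite{AA} settle one instance exactly. For a linear task on $\F_Q^d$ with uniform inputs, a query is forced when it lies in the span of the examples, and the probability of this event jumps from $0$ to $1$ near context length $d$. With coordinate vectors as inputs, the same tasks give the gradual curve $1-e^{-t/d}$ at mean length $t$. In the first case essentially only the number of examples matters. In the second, all that matters is whether one relevant example can be retrieved. We prove that these two mechanisms, with the second iterated a bounded number of times, account for every Bayesian task family with a finite alphabet.

To state this, let $S_t$ be the context formed by time $t$ when independent examples arrive at unit rate. Let $\ell(q\mid S)$ be the Bayes loss for the label $Y_q$ of a query $q$, given the labels $Y_S$ of a context $S$. Join two inputs $x,z$ when
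\[
\kappa_t(x,z):=\frac1{2t}\int_0^{2t}\E\,I(Y_x;Y_z\mid Y_{S_s})\,ds\ \ge\ \delta,
\]
and let $\Ret$ consist of the examples of $S_t$ that are reachable from $q$ in at most $R$ hops through $S_t$. Its expected size is bounded in terms of $R$ and $\delta$. Theorem~\ref{thm:main} says that, for a query drawn like the examples, some function $F$ satisfies
\[
\ell(q\mid S_{(1+\epsilon)t})-\epsilon\ \le\ F(q,\Ret)\ \le\ \ell(q\mid S_{(1-\epsilon)t})+\epsilon
\]
with probability at least $1-\epsilon$. The constants $R$ and $\delta$ do not depend on the prior, the input distribution, the dimension or $t$.

The question comes from two discussions about language models. In-context learning is often modelled as Bayesian inference over a latent task \cite{Xie}, while experiments with long contexts attribute much of their benefit to retrieval of relevant examples \cite{Bertsch}. Abrupt gains in performance have been read both as real \cite{Wei} and as effects of the metric \cite{Schaeffer}. Alpay and Alakkad ask how to separate a transition in the underlying confidence from a transition in its score. They show that a score can jump while confidence is smooth, but give no condition on a task family under which confidence jumps. We give a necessary and sufficient condition for linear families, with context length as the scale.

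The closest mathematical work concerns sharp thresholds. When each input is sampled with a probability that is not too small, a coarse threshold implies an influential single input \cite{Russo,Talagrand}. A context is usually a tiny sample of the input space, and then this implication fails. The theorems of Friedgut and Bourgain \cite{Friedgut}, Hatami \cite{Hatami}, and Keevash, Lifshitz, Long and Minzer \cite{KLLM} provide influential \emph{groups} of bounded size. In particular, Hatami approximates a Boolean function of bounded total influence using few relevant coordinates, but these may be recognizable only jointly. That limitation is real: the event that a sample contains both halves of some complementary pair has a coarse threshold and no influential element. We show that such collective effects are negligible in Bayesian prediction of a typical query. For span membership, sharp thresholds were known under double transitivity \cite{Kudekar}, and the rank is known for sparse random matrices with prescribed degrees \cite{CEGHR}. Here no group or sparse structure is given in advance.

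Three borrowed ideas enter the proof. Revealing a random number of extra labels to control correlations is the pinning method of Montanari \cite{Montanari} and of Raghavendra and Tan \cite{RT}. The first step of Theorem~\ref{thm:levelone} is a Poisson version of the fourth-moment argument in \cite{KLLM}. Section~\ref{sec:sketch} adapts the observation of Kerenidis and de Wolf \cite{KdW} that one quantum query can replace two classical ones. It also uses an entropy count like Nayak's \cite{Nayak}, and states resembling the weak coherent states of \cite{AL}. Quantum states are only a proof device, and the conclusions are classical.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=2.2em]
\item \textbf{A locality theorem for all task families.} The Bayes loss of a typical query is approximately a function of its bounded-hop neighborhood in the graph above (Theorem~\ref{thm:main}).
\item \textbf{Bounded certificates relative to a fresh context.} One may keep only the retrieved examples and replace the rest by a slightly longer independent context, at almost no cost in loss (Corollary~\ref{cor:replace}).
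\item \textbf{A criterion for when only length matters.} The loss is asymptotically insensitive to which inputs were drawn if and only if $t\iint\kappa_t^2\,d\mu\,d\mu$ vanishes at the scale considered, where $\mu$ is the input distribution (Theorem~\ref{thm:selfavg}).
\item \textbf{An exact criterion for emergence.} For linear families this condition is equivalent to sharp forcing thresholds, and to a variational formula for the rank (Theorem~\ref{thm:linear}). For balanced inputs it characterizes when the jump at length $d$ occurs (Corollary~\ref{cor:balanced}).
\end{enumerate}

\section{Bayesian presentations of task families}\label{sec:setup}

\subsection{Contexts, losses, and transfer}

\begin{definition}[Task family]
Fix $Q\ge2$. A \emph{task family with $Q$ labels} consists of a finite input set $X$, a probability measure $\mu$ on $X$, a random latent task $w$ with an arbitrary prior, and laws $P_w(\cdot\mid x)$ on $\Z_Q$. A \emph{context} is a finite multiset of inputs. Its elements are \emph{examples}, and repeated inputs count as distinct examples. Given $w$, the examples and the query receive independent labels from $P_w$.
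\end{definition}

We write $S+B$ for the sum of multisets and $S|_E$ for the restriction to $E\subseteq X$. Entropy and mutual information are in base $Q$. Random contexts are always independent of $w$, and a quantity such as $I(Y_x;Y_z\mid Y_S)$ is evaluated at the realized inputs.

\begin{definition}[Bayes loss]
A \emph{loss} is a continuous concave map $\phi$ from the probability vectors on $\Z_Q$ to $[0,1]$. Put
\[
\ell(q\mid S):=\E\,\phi\bigl(\Prb(Y_q=\cdot\mid Y_S)\bigr).
\]
When $\phi$ is the entropy, we write $H(q\mid S)$.
\end{definition}

The expectation is over the task and the labels, so $\ell$ is a function of the inputs alone. It is nonincreasing in $S$ by Jensen's inequality. The choice $\phi(u)=1-\max_a u_a$ gives the error probability of the best answer.

A \emph{linear family} has $X\subseteq\F_Q^d$, a uniform $w\in\F_Q^d$, and $Y_x=w^\top x$, where $\F_Q$ is identified with $\Z_Q$ by any bijection. The answer is forced if $q\in\Span S$ and is uniform otherwise. Hence
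\begin{equation}\label{eq:linear}
H(q\mid S)=\one[q\notin\Span S].
\end{equation}

For a finite measure $\lambda$ on $X$, let $\Po(\lambda)$ be the law of the context in which the multiplicities are independent Poisson variables with means $\lambda(x)$. The \emph{stream} $(S_s)_{s\ge0}$ receives independent $\mu$-distributed inputs at the times of a unit-rate Poisson process, so $S_s\sim\Po(s\mu)$. Unless it is explicitly fixed, the query has law $\mu$ and is independent of the stream. For bounded $f$,
\begin{equation}\label{eq:derivative}
\frac{d}{ds}\E f(S_s)=\int\E\bigl[f(S_s+z)-f(S_s)\bigr]\,d\mu(z).
\end{equation}

\begin{definition}[Transfer graph and retrieved examples]
The \emph{transfer kernel} at length $t>0$ is the symmetric function
\[
\kappa_t(x,z):=\frac1{2t}\int_0^{2t}\E\,I(Y_x;Y_z\mid Y_{S_s})\,ds\in[0,1].
\]
Given $\delta>0$, write $x\sim z$ when $\kappa_t(x,z)\ge\delta$. The subcontext $\Ret_{R,\delta}(q,S)$ consists of all examples lying on a path $q\sim x_1\sim\dots\sim x_j$ with $j\le R$ and $x_1,\dots,x_j\in S$.
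\end{definition}

\subsection{Two target problems}

\begin{problem}[Locality]\label{prob:local}
Is the loss of a typical query determined by boundedly many examples, uniformly over task families? If so, can they be found from a relation between pairs of inputs?
\end{problem}

Exact forcing certificates are not bounded. For uniform linear inputs and contexts of length $O(d)$, they typically need a number of examples proportional to $d$. Section~\ref{sec:retrieval} nevertheless answers both questions positively, because most examples are interchangeable with fresh ones.

\begin{problem}[Emergence of determinacy]\label{prob:emergence}
For which input distributions does a linear query pass from undetermined to forced at an essentially deterministic context length, and what is that length?
\end{problem}

Section~\ref{sec:emergence} solves this problem as a consequence of the first.

\subsection{Poisson calculus}

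We recall standard facts about $S\sim\Po(\lambda)$; see \cite[Chapters 4, 12 and 18]{LP}. Let $S^{(k)}$ be the set of ordered $k$-tuples of distinct examples. The Mecke formula states that, for $f\ge0$,
\begin{equation}\label{eq:mecke}
\E\sum_{B\in S^{(k)}}f(B,S-B)=\int\E f(B,S)\,d\lambda^k(B).
\end{equation}
Put $D_zf(S)=f(S+z)-f(S)$, and $D_B=D_{z_1}\cdots D_{z_k}$ for $B=(z_1,\dots,z_k)$. For $f$ bounded or polynomial in the multiplicities, define
\[
c_f(B):=\E D_Bf(S),\qquad W_k(f):=\frac1{k!}\int c_f^2\,d\lambda^k.
\]
For symmetric $h$ on $X^k$, the multiple Poisson integral $J_k(h)$ is a polynomial in the multiplicities. It satisfies
\begin{equation}\label{eq:chaos}
\E[fJ_k(h)]=\int c_fh\,d\lambda^k,\qquad
\E J_k(h)^2=k!\int h^2d\lambda^k,\qquad
D_zJ_k(h)=kJ_{k-1}(h(z,\cdot)).
\end{equation}
Here $J_0$ is the identity on constants and $J_1(h)=\sum_{z\in S}h(z)-\int h\,d\lambda$. Parseval's identity and the Poincar\'e inequality read
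\begin{equation}\label{eq:parseval}
\Var f=\sum_{k\ge1}W_k(f)\le\sum_{k\ge1}kW_k(f)=\int\E(D_zf)^2\,d\lambda(z).
\end{equation}

\begin{proposition}[The transfer graph is sparse]\label{prop:sparse}
For every input $x$,
\[
\int\kappa_t(x,z)\,d\mu(z)\le\frac1{2t},
\qquad
\E\,|\Ret_{R,\delta}(x,S_t)|\le\sum_{j=1}^R(2\delta)^{-j}.
\]
\end{proposition}

\begin{proof}
Since $I(Y_x;Y_z\mid Y_S)=H(x\mid S)-H(x\mid S+z)$, the first bound follows by integrating \eqref{eq:derivative}. The neighbors of any input therefore have $t\mu$-measure at most $1/(2\delta)$. By \eqref{eq:mecke}, the expected number of paths from $x$ through $j$ distinct examples is at most $(2\delta)^{-j}$.
\end{proof}

\section{Smoothing as bounded sensitivity}\label{sec:smoothing}

Near a sharp threshold, the loss can react to a change in almost any example. A small random perturbation of the context removes this instability.

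\begin{definition}[Smoothed context]
Fix $t>0$ and $\eta\in(0,\frac12]$, and put $\lambda=t\mu$ and $L=1/\eta$. Choose $p$ uniformly in $[1-\eta,1]$ and, independently, $s$ uniformly in $[0,\eta t]$. Form $S^*$ from $S$ by keeping each example independently with probability $p$ and adding an independent $\Po(s\mu)$ context. Write $\bar f(S):=\E f(S^*)$, and define
\[
\iota_S(x,z):=\bar H(x\mid S)-\bar H(x\mid S+z)=\E\bigl[p\,I(Y_x;Y_z\mid Y_{S^*})\bigr].
\]
\end{definition}

The kernel $\iota_S$ is symmetric and takes values in $[0,1]$. If $S\sim\Po(\lambda)$, then given $p$ the context $S^*$ is $\Po(u\mu)$, with $u$ uniform on a subinterval of $[0,2t]$ of length $\eta t$. Thus
\begin{equation}\label{eq:iotakappa}
\E\,\iota_S(x,z)\le2L\,\kappa_t(x,z).
\end{equation}

\begin{lemma}[Two-sided sensitivity]\label{lem:sens}
Let $f$ be nonincreasing with values in $[0,1]$. For every context $S$, each of the following is at most $L$:
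\[
\int\E\bigl[f(S^*)-f(S^*+z)\bigr]d\lambda(z),\qquad
\int\bigl(\bar f(S)-\bar f(S+z)\bigr)d\lambda(z),\qquad
\sum_{z\in S}\bigl(\bar f(S-z)-\bar f(S)\bigr).
\]
\end{lemma}

\begin{proof}
Condition on the retained part $U$ of $S$. By \eqref{eq:derivative}, the first expression becomes $\eta^{-1}\bigl(f(U)-\E f(U+S_{\eta t})\bigr)\le L$. The second is at most the first, because
\[
\bar f(S)-\bar f(S+z)=\E\bigl[p\,(f(S^*)-f(S^*+z))\bigr].
\]
For the third, let $u(p)=\E[f(S^*)\mid p]$. Differentiating in the retention probability of each example gives
\[
-u'(p)=\sum_{z\in S}\E\bigl[f((S-z)^*)-f((S-z)^*+z)\mid p\bigr]\ge0.
\]
So the third expression equals $\E[-p\,u'(p)]\le\eta^{-1}(u(1-\eta)-u(1))\le L$.
\end{proof}

\begin{lemma}[Smoothing costs little context length]\label{lem:unsmooth}
For every $\epsilon\in(0,1)$ there is $\eta=\eta(\epsilon)$ such that every nonincreasing $f$ with values in $[0,1]$ satisfies
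\[
f(S_{(1+\epsilon)t})-\tfrac\epsilon2\le\bar f(S_t)\le f(S_{(1-\epsilon)t})+\tfrac\epsilon2
\]
with probability at least $1-\epsilon/2$.
\end{lemma}

\begin{proof}
Choose an integer $m$ with $(1+\epsilon/2)^{-m}\le\epsilon/4$, and let $\eta=\epsilon/(2m)$. Given $S_t$, take independent smoothings $S^*_1,\dots,S^*_m$. Given their parameters, the added examples form a Poisson context of intensity at most $\epsilon t\mu$. Each example of $S_t$ survives all $m$ smoothings independently, with a common probability at least $1-\epsilon$. After further independent additions and deletions, we obtain a coupling with the stream in which
\[
S_{(1-\epsilon)t}\subseteq S_i^*\subseteq S_{(1+\epsilon)t}\qquad(1\le i\le m).
\]
If the left inequality of the lemma fails, then $f(S_i^*)>\bar f(S_t)+\epsilon/2$ for all $i$. By Markov's inequality and conditional independence, this has probability at most $(1+\epsilon/2)^{-m}$. The same argument for $1-f$ handles the right inequality.
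\end{proof}

\begin{lemma}[Loss reduction requires information]\label{lem:info}
For every $\beta>0$ there is $\gamma_\phi(\beta)>0$, depending only on $Q,\phi,\beta$, such that for fixed $q,B$ and any random context $V$,
\[
\E\bigl[\ell(q\mid V)-\ell(q\mid V+B)\bigr]\ge\beta
\quad\Longrightarrow\quad
\E\,I(Y_q;Y_B\mid Y_V)\ge\gamma_\phi(\beta).
\]
\end{lemma}

\begin{proof}
By uniform continuity, $|\phi(u)-\phi(u')|\le\beta/2+C\|u-u'\|_1^2$ for some $C$. Apply this to the posteriors of $Y_q$ given $Y_V$ and given $Y_{V+B}$. Pinsker's inequality bounds the mean of $\|u-u'\|_1^2$ by $2\ln Q\cdot\E\,I(Y_q;Y_B\mid Y_V)$.
\end{proof}

\section{Collective effects as large packings}\label{sec:packing}

This section concerns arbitrary monotone functions. If such a function fluctuates although single examples have little effect, then a context $M$ times longer contains far more than $M$ disjoint influential groups.

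\begin{lemma}[Fourth moments]\label{lem:fourth}
Let $h$ be a symmetric function on $X^m$ with values in a Euclidean space. Then, with $C_m$ depending only on $m$,
\[
\E\|J_m(h)\|^4\le C_m\sum_{j=0}^m\int\Bigl(\int\|h(A,A')\|^2\,d\lambda^{m-j}(A')\Bigr)^2d\lambda^j(A).
\]
\end{lemma}

\begin{proof}
We use induction, the case $m=0$ being trivial. Put $G=J_m(h)$. All its moments are finite, and $|D_z\|G\|^2|\le2\|G\|\|D_zG\|+\|D_zG\|^2$. Apply the Poincar\'e inequality to $\|G\|^2$ and absorb the mixed term using $8ab\le a^2/2+32b^2$. This gives
\[
\E\|G\|^4\le2\bigl(\E\|G\|^2\bigr)^2+64\,\E\Bigl(\int\|D_zG\|^2d\lambda(z)\Bigr)^2+4\int\E\|D_zG\|^4d\lambda(z).
\]
By \eqref{eq:chaos}, the first term is a multiple of the term $j=0$. For the second, apply the inductive hypothesis to $(D_zG)_{z\in X}$, an integral of order $m-1$ with values in the corresponding $L^2(\lambda)$ space. This produces the terms $j<m$. For the third, apply it to each $D_zG$ and integrate over $z$. This produces the terms $j\ge1$.
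\end{proof}

\begin{definition}[Boosts and tameness]
Let $g$ be a nondecreasing function of contexts with values in $[0,1]$, and let $S\sim\Po(\lambda)$ for a finite measure $\lambda$. The \emph{boost} of $B$ is
\[
b(B):=\E[g(S+B)-g(S)].
\]
A context is \emph{$(k,\beta,M)$-rich} if it contains at least $M^{k-1/4}$ pairwise disjoint $k$-element subcontexts with boost at least $\beta$. Given a function $M_0(k,\beta)$, call $(g,\lambda)$ \emph{$M_0$-tame} if, for all $k\ge2$, all $\beta>0$ and all powers of two $M\ge M_0(k,\beta)$, a $\Po(M\lambda)$ context is $(k,\beta,M)$-rich with probability at most $\frac12$.
\end{definition}

\begin{theorem}[Tame fluctuations are visible in single examples]\label{thm:levelone}
For all $L,v>0$ and every function $M_0$ there is $W_*>0$ with the following property. If $(g,\lambda)$ is $M_0$-tame, $\int b(z)\,d\lambda(z)\le L$ and $\Var g\ge v$, then
\[
\int b(z)^2\,d\lambda(z)\ge W_*.
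\]
\end{theorem}

\begin{proof}
Write $c=c_g$. Since $c(z)=b(z)$, the last integral is $W_1(g)$. Suppose that some sequence of pairs satisfies the hypotheses and has $W_1\to0$. By \eqref{eq:parseval}, $\sum_kW_k\ge v$ and $\sum_kkW_k\le L$. Hence there is a least $k\ge2$ with $W_k\not\to0$. Pass to a subsequence on which $\int c^2d\lambda^k\ge3a$ for a constant $a>0$. Below, $C$ denotes constants depending only on $k$, and assertions are made for sufficiently late members of the sequence.

For $A\in X^j$ with $1\le j\le k$, monotonicity gives $|D_Ag(S)|\le2^j(g(S+A)-g(S))$. Parseval's identity for $D_Ag$ then gives
\begin{equation}\label{eq:link}
\int c(A,A')^2\,d\lambda^{k-j}(A')\le(k-j)!\,\E(D_Ag)^2\le Cb(A)\le C.
\end{equation}

\emph{Step 1: groups with small boost carry little weight.}
On $X^k$ put $h=c\,\one[b<\beta]$, and let $\|h\|^2=\int h^2d\lambda^k$. If $h(A,A')\ne0$ for some $A'$, then $b(A)<\beta$. So \eqref{eq:link} gives $\int h(A,A')^2d\lambda^{k-j}(A')\le C\beta$ for every nonempty $A$. With $G_z=J_{k-1}(h(z,\cdot))$, Lemma~\ref{lem:fourth} yields $\int\E G_z^4\,d\lambda\le C\beta\|h\|^2$. By \eqref{eq:chaos}, H\"older's inequality and $0\le D_zg\le1$,
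\[
\|h\|^2=\int\E[G_z\,D_zg]\,d\lambda(z)\le L^{3/4}\bigl(C\beta\|h\|^2\bigr)^{1/4}.
\]
Thus $\|h\|^2\le CL\beta^{1/3}$. Fix $\beta>0$ so that this is at most $a$.

\emph{Step 2: proper parts can be taken to have small boost.}
By minimality of $k$, there are numbers $\sigma>0$ tending to $0$ with $\int c^2d\lambda^j\le\sigma^4$ for $1\le j<k$. Then $\lambda^j\{|c|>\sigma\}\le\sigma^2$. By \eqref{eq:link}, the $k$-tuples having a nonempty proper subtuple $A$ with $|c(A)|>\sigma$ contribute at most $C\sigma^2\le a$ to $\int c^2d\lambda^k$.

Let $\cB$ be the symmetric set of $k$-tuples that have boost at least $\beta$ and have no such subtuple. Then $\int_{\cB}c^2d\lambda^k\ge a$. Since $|c|\le2^k$,
\[
u:=\lambda^k(\cB)\ge4^{-k}a.
\]
The boost of a tuple is the sum of $c$ over its nonempty subtuples. Therefore $b(A)\le2^k\sigma$ for each proper subtuple $A$ of a member of $\cB$.

\emph{Step 3: members of $\cB$ rarely overlap.}
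For $A\in X^j$, let $\deg A=\lambda^{k-j}\{A':(A,A')\in\cB\}$, which is $\one_{\cB}(A)$ when $j=k$. We show by downward induction on $j$ that
\begin{equation}\label{eq:codegree}
\deg A\le C\sigma/\beta^2\qquad(1\le j<k).
\end{equation}
We may assume that $\deg A>0$ and that all longer tuples have degree at most $1$. Let $N$ count the $A'\in S^{(k-j)}$ with $(A,A')\in\cB$. By \eqref{eq:mecke},
\[
\E\bigl[N\,(g(S+A)-g(S))\bigr]=\int\one_{\cB}(A,A')\bigl(b(A,A')-b(A')\bigr)d\lambda^{k-j}(A')\ge\frac\beta2\deg A.
\]
Sorting pairs of tuples by the number of examples they share, \eqref{eq:mecke} also gives
\[
\E N^2\le(\deg A)^2+C\sum_{i=1}^{k-j}\int\bigl(\deg(A,A'')\bigr)^2d\lambda^i(A'')\le(\deg A)^2+C\deg A.
\]
Moreover $\E(g(S+A)-g(S))^2\le b(A)\le2^k\sigma$. The Cauchy--Schwarz inequality now gives $\frac14\beta^2\deg A\le2^k\sigma(\deg A+C)$, and \eqref{eq:codegree} follows.

\emph{Step 4: a longer context is rich.}
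Fix a power of two $M\ge M_0(k,\beta)$ that is large in terms of $k$ and $a$, and let $Z\sim\Po(M\lambda)$. Now let $N$ count the tuples of $Z^{(k)}$ that lie in $\cB$. Let $N'$ count the ordered pairs of such tuples that share between $1$ and $k-1$ examples. By \eqref{eq:mecke} and \eqref{eq:codegree},
\[
\E N=M^ku,\qquad
\E N'\le CM^{2k}\sum_{j=1}^{k-1}\int(\deg A)^2d\lambda^j(A)=o(u),\qquad
\Var N=k!\,M^ku+\E N'.
\]
By the inequalities of Chebyshev and Markov, with probability greater than $\frac12$ we have $N\ge M^ku/2$ and $N'\le u$. Discard every tuple that is the first member of a pair counted by $N'$. The underlying sets of the remaining tuples are pairwise equal or disjoint. At least $M^ku/(4\,k!)\ge M^{k-1/4}$ of these sets are distinct, which contradicts tameness.
\end{proof}

\section{Low-entropy sketches of long contexts}\label{sec:sketch}

We next encode the labels of about $Mt$ examples in a state whose entropy is much smaller than $t$. Such a state says little about a typical query once about $t$ labels are known. We show that it is nevertheless informative about any query for which the encoded context is rich.

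\begin{definition}[Sketch]
Let $M\ge2$, $\pi=M^{-4/3}$, and let $\omega$ be a primitive $Q$th root of unity. In $\mathbb C^{Q+1}$, with orthonormal basis $|\star\rangle,|0\rangle,\dots,|Q-1\rangle$, put
\[
\psi_y:=\sqrt{1-\pi}\,|\star\rangle+\sqrt{\pi/Q}\sum_{j\in\Z_Q}\omega^{jy}|j\rangle .
\]
The \emph{$M$-sketch} of a context $Z$ is the random unit vector $\Psi_Z=\bigotimes_{z\in Z}\psi_{Y_z}$. For a classical variable $U$, let $H(\Psi_Z\mid U)$ be the expected von Neumann entropy of the matrix $\E\bigl[\,|\Psi_Z\rangle\langle\Psi_Z|\bigm|U\bigr]$. Define
\[
I(Y_q;\Psi_Z\mid U):=H(\Psi_Z\mid U)-H(\Psi_Z\mid U,Y_q).
\]
\end{definition}

We use three standard facts \cite[Chapter 5]{Watrous}. First, von Neumann entropy is concave, so $H(\Psi_Z\mid Y_S)$ is nonincreasing in $S$. Second, it is at most the entropy of the diagonal. Here the diagonal does not depend on the labels, and we obtain
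\begin{equation}\label{eq:sketchentropy}
0\le H(\Psi_Z\mid Y_S)\le C_Q\,|Z|\,M^{-4/3}\log M.
\end{equation}
Third, let $\rho$ be the mean density matrix, and $\rho_a$ the mean given $Y_q=a$. The quantum Pinsker inequality bounds their distance in trace norm:
\begin{equation}\label{eq:pinsker}
\sum_a\Prb(Y_q=a)\,\|\rho_a-\rho\|_1\le\bigl(2\ln Q\cdot I(Y_q;\Psi_Z)\bigr)^{1/2}.
\end{equation}

\begin{proposition}[A sketch detects a packing]\label{prop:sketch}
Let $k\ge2$, $\gamma>0$ and $M\ge(2Q)^{12k}$. Fix $q$, and let $V$ be a random context. Suppose that a fixed context $Z$ contains $m\ge M^{k-1/4}$ disjoint $k$-element subcontexts $B_1,\dots,B_m$ with $\E\,I(Y_q;Y_{B_i}\mid Y_V)\ge\gamma$. Then
\[
\E\,I(Y_q;\Psi_Z\mid Y_V)\ge c_0,
\]
where $c_0>0$ depends only on $Q,k,\gamma$.
\end{proposition}

\begin{proof}
Condition on $V$ and $Y_V$ until the last paragraph. For $a\in\Z_Q$ and $y\in\Z_Q^k$, let
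\[
f_{i,a}(y)=\Prb(Y_q=a,\,Y_{B_i}=y)-\Prb(Y_q=a)\Prb(Y_{B_i}=y),\qquad
\Delta_i=\sum_{a,y}|f_{i,a}(y)|.
\]
Since $\int_0^1(1+\ln x)^2dx=1$, we have $|x\ln x-x'\ln x'|\le|x-x'|^{1/2}$ on $[0,1]$. Applying this to the laws of $Y_q$ before and after observing $Y_{B_i}$ gives
\begin{equation}\label{eq:infotv}
I(Y_q;Y_{B_i})\le(Q\Delta_i)^{1/2}/\ln Q.
\end{equation}
For each $i,a$, choose $j=j(i,a)\in\Z_Q^k$ to maximize the modulus of $\hat f_{i,a}:=\sum_yf_{i,a}(y)\omega^{j\cdot y}$. By Cauchy--Schwarz and Parseval on $\Z_Q^k$,
\begin{equation}\label{eq:fourier}
\sum_a|\hat f_{i,a}|\ge Q^{-k/2}\Delta_i.
\end{equation}

Put $r=\lceil k/2\rceil$. In the $k$ tensor factors belonging to $B_i$, consider the basis vectors
\[
e=|j_1,\dots,j_r,\star,\dots,\star\rangle,\qquad
e'=|\star,\dots,\star,-j_{r+1},\dots,-j_k\rangle,
\]
where for odd $k$ the first $\star$ in $e'$ is replaced by $0$. Each has exactly $r$ entries different from $\star$. They differ in the last entry, since $k\ge2$. Let $K_{i,a}=|e'\rangle\langle e|$, and let $P_{i,a}$ be the projection onto the span of $e,e'$. With $\alpha=(\pi/Q)^r(1-\pi)^{k-r}$, the definition of $\psi_y$ gives
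\[
\langle\Psi_{B_i}|K_{i,a}|\Psi_{B_i}\rangle=\alpha\,\omega^{j\cdot Y_{B_i}},\qquad
\langle\Psi_{B_i}|P_{i,a}|\Psi_{B_i}\rangle=2\alpha .
\]
Choose complex numbers $u_{i,a}$ of modulus one with $u_{i,a}\hat f_{i,a}=|\hat f_{i,a}|$. Letting each operator act on its own factors, set
\[
O_a=\sum_{i=1}^mu_{i,a}\,(1-P_{1,a})\cdots(1-P_{i-1,a})\,K_{i,a}.
\]
The $i$th summand is unchanged on multiplying either side by the projection $(1-P_{1,a})\cdots(1-P_{i-1,a})P_{i,a}$. These projections are mutually orthogonal, so $\|O_a\|\le1$. Since $\Psi_Z$ is a product vector,
\[
\langle\Psi_Z|O_a|\Psi_Z\rangle=\sum_i\nu_i\,u_{i,a}\,\omega^{j(i,a)\cdot Y_{B_i}},\qquad\nu_i=\alpha(1-2\alpha)^{i-1}.
\]
Consequently $\Prb(Y_q=a)\tr\bigl((\rho_a-\rho)O_a\bigr)=\sum_i\nu_i|\hat f_{i,a}|$. By \eqref{eq:pinsker} and \eqref{eq:fourier},
\begin{equation}\label{eq:sketchlower}
\bigl(2\ln Q\cdot I(Y_q;\Psi_Z)\bigr)^{1/2}\ge Q^{-k/2}\sum_i\nu_i\Delta_i .
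\end{equation}
For $k\ge2$ we have $k-4r/3\ge1/3$. Hence $m\alpha\ge M^{1/12}(2Q)^{-k}\ge1$, and so $\sum_i\nu_i=\frac12\bigl(1-(1-2\alpha)^m\bigr)\ge\frac14$.

Now average over $V$ and $Y_V$. By \eqref{eq:infotv} and Jensen's inequality, $\E\Delta_i\ge(\gamma\ln Q)^2/Q$ for every $i$. The weights $\nu_i$ are deterministic. So \eqref{eq:sketchlower} and Jensen's inequality give the claim, with $c_0=\gamma^4(\ln Q)^3/(32\,Q^{k+2})$.
\end{proof}

The sketch reads a character of $k$ labels at a cost of $\pi^{\lceil k/2\rceil}$. Revealing each label with probability $\pi$ would cost $\pi^k$, which is too much for the argument. There is no saving when $k=1$, and this is why single examples can remain influential.

\section{In-context learning as bounded retrieval}\label{sec:retrieval}

Throughout this section $\lambda=t\mu$, and the notation of Section~\ref{sec:smoothing} is in force. We first retrieve examples by an adaptive rule. We then show that this rule follows edges of the transfer graph.

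\subsection{Adaptive search}

\begin{definition}[Search from a query]
Fix a threshold $\zeta>0$, an input $q$ and a context $S$. Start with $E_0=\varnothing$. Given $E_i\subseteq X$, put $U_i=S|_{E_i}$ and define
\[
E_{i+1}:=E_i\cup\{z:\E'\iota_{U_i+S'}(q,z)\ge\zeta\},\qquad
\hat\ell_i(q\mid S):=\E'\bar\ell(q\mid U_i+S'),
\]
where $\E'$ averages over $S'\sim\Po(\lambda|_{X\setminus E_i})$.
\end{definition}

These objects are deterministic functions of $(q,S)$. Induction gives the \emph{stopping property}: any context that agrees with $S$ on $E_i(q,S)$ produces the same $E_j$, $U_j$ and $\hat\ell_j$ for $j\le i$.

Let $S\sim\Po(\lambda)$ and $\mathcal F_i=\sigma(q,U_1,\dots,U_i)$. Then $E_{i+1}$ is $\mathcal F_i$-measurable. By independence of the multiplicities, $S-U_i$ has conditional law $\Po(\lambda|_{X\setminus E_i})$ given $\mathcal F_i$. The two averages in the definition are therefore $\E[\iota_S(q,z)\mid\mathcal F_i]$ and $\E[\bar\ell(q\mid S)\mid\mathcal F_i]$. Lemma~\ref{lem:sens} gives $\int\iota_S(q,z)\,d\lambda(z)\le L$, whence
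\begin{equation}\label{eq:mass}
\lambda(E_i)\le iL/\zeta,\qquad\E|U_i|\le iL/\zeta .
\end{equation}

\begin{theorem}[Bounded search determines the smoothed loss]\label{thm:search}
For all $Q,\phi,\eta$ and $\xi>0$ there are $R$ and $\zeta$ such that, for every task family with $Q$ labels and every $t>0$,
\[
\E\bigl(\bar\ell(q\mid S)-\hat\ell_R(q\mid S)\bigr)^2\le\xi .
\]
\end{theorem}

\begin{proof}
Let $G_M(q,S)=\E\,I(Y_q;\Psi_Z\mid Y_{S^*})$, where $\Psi_Z$ is the $M$-sketch and the average is over the smoothing and an independent $Z\sim\Po(M\lambda)$. For fixed $Z$, apply the first bound of Lemma~\ref{lem:sens} to $S\mapsto H(\Psi_Z\mid Y_S)$, normalized by \eqref{eq:sketchentropy}. Since $q$ has law $\lambda/t$ and $\E|Z|=Mt$,
\[
\E\,G_M(q,S)\le C_QL\,M^{-1/3}\log M.
\]
Thus $\Gamma:=\sum_{M=2,4,8,\dots}M^{1/4}G_M$ has mean at most $C'_QL$. Call step $i$ \emph{regular} if
\[
\E[\Gamma\mid\mathcal F_i]\le\Lambda:=3C'_QL/\xi .
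\]
For any choice of $\zeta$, each step is regular with probability at least $1-\xi/3$.

Condition on $\mathcal F_i$ at a regular step. Put $\lambda'=\lambda|_{X\setminus E_i}$ and $g(S')=1-\bar\ell(q\mid U_i+S')$, and let $V=(U_i+S')^*$ with $S'\sim\Po(\lambda')$. By monotonicity, the boosts of $(g,\lambda')$ satisfy $b(B)\le\E[\ell(q\mid V)-\ell(q\mid V+B)]$. Lemma~\ref{lem:info} gives
\begin{equation}\label{eq:boostinfo}
b(B)\ge\beta\quad\Longrightarrow\quad\E\,I(Y_q;Y_B\mid Y_V)\ge\gamma_\phi(\beta).
\end{equation}
Suppose that $M\ge(2Q)^{12k}$ is a power of two and that a $\Po(M\lambda')$ context is $(k,\beta,M)$-rich with probability greater than $\frac12$. This context can be realized as $Z|_{X\setminus E_i}$. By \eqref{eq:boostinfo} and Proposition~\ref{prop:sketch}, $\E[G_M\mid\mathcal F_i]\ge c_0/2$, where $c_0=c_0(Q,k,\gamma_\phi(\beta))$. Regularity then forces $M^{1/4}\le2\Lambda/c_0$. Hence $(g,\lambda')$ is $M_0$-tame for a function $M_0$ that depends only on $Q,\phi,\eta,\xi$. Also $\int b\,d\lambda'\le L$ by Lemma~\ref{lem:sens}.

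Take $W_*$ from Theorem~\ref{thm:levelone} with $v=\xi/3$. It does not depend on $i$ or $\zeta$, so we may now set $\zeta=\frac12\gamma_\phi(W_*/2L)$. Suppose that step $i$ is regular and $\Var(\bar\ell\mid\mathcal F_i)\ge\xi/3$. Then the set
\[
A=\{z\notin E_i:b(z)\ge W_*/2L\}
\]
satisfies $\int_Ab^2d\lambda'\ge W_*/2$. By \eqref{eq:boostinfo} and $p\ge\frac12$, we have $A\subseteq E_{i+1}$. So the variable $J_1(b\one_A)$ is $\mathcal F_{i+1}$-measurable. By \eqref{eq:chaos}, its conditional variance and its conditional covariance with $g$ both equal $\int_Ab^2d\lambda'$. Cauchy--Schwarz gives
\[
\Var(\hat\ell_{i+1}\mid\mathcal F_i)\ge W_*/2 .
\]

The martingale $\hat\ell_i$ lies in $[0,1]$, so the expectations of these conditional variances sum to at most $1$. Let $R=\lceil6/(W_*\xi)\rceil$. For some $i<R$, the probability that step $i$ is regular and has $\Var(\bar\ell\mid\mathcal F_i)\ge\xi/3$ is at most $\xi/3$. For this $i$,
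\[
\E\Var(\bar\ell\mid\mathcal F_R)\le\E\Var(\bar\ell\mid\mathcal F_i)\le\xi/3+\xi/3+\xi/3.\qedhere
\]
\end{proof}

\subsection{From search to a pairwise graph}

An input selected by the search might be related to the earlier examples only jointly. We exclude this by exchanging the roles of that input and the query.

\begin{proposition}[The search follows edges]\label{prop:edges}
For all $Q,\eta,R,\zeta$ and $\gamma>0$ there is $\delta>0$ such that, for every task family with $Q$ labels and every $t>0$,
\[
\Prb\bigl(U_R\subseteq\Ret_{R,\delta}(q,S)\bigr)\ge1-\gamma .
\]
\end{proposition}

\begin{proof}
For $i<R$, define the $\mathcal F_i$-measurable set
\[
A_i=\{z\in E_{i+1}\setminus E_i:\ \kappa_t(z,x)<\delta\text{ for all }x\in U_i+q\}.
\]
If $S$ misses every $A_i$, then $U_i\subseteq\Ret_{i,\delta}(q,S)$ for all $i\le R$, by induction. The expected number of examples in $A_i$ is $\E\lambda(A_i)$, so it suffices to make this at most $\gamma/R$. By the definition of $E_{i+1}$ and Jensen's inequality,
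\begin{equation}\label{eq:bad}
\zeta^2\,\E\lambda(A_i)\le\E\int_{A_i}\iota_S(q,z)^2\,d\lambda(z).
\end{equation}

Let $\xi>0$. Apply Theorem~\ref{thm:search} to the entropy loss with accuracy $\xi^2$, obtaining parameters $R^\circ,\zeta^\circ$. Run this second search from $z$. Denote its final region by $E^\circ(z,S)$ and its error by
\[
\operatorname{err}(z,S)=\bigl|\bar H(z\mid S)-\hat H_{R^\circ}(z\mid S)\bigr|.
\]
Then $\int\E\operatorname{err}(z,S)\,d\mu(z)\le\xi$. Split the right side of \eqref{eq:bad} according to whether $q\in E^\circ(z,S)$.

\emph{The part with $q\notin E^\circ(z,S)$.}
By the stopping property, $\hat H_{R^\circ}(z\mid S+q)=\hat H_{R^\circ}(z\mid S)$. Hence
\[
\iota_S(q,z)=\iota_S(z,q)\le\operatorname{err}(z,S)+\operatorname{err}(z,S+q).
\]
Use this on one factor of $\iota_S^2$, drop the restrictions on $z$, and write $d\mu(q)\,d\lambda(z)=d\mu(z)\,d\lambda(q)$. By \eqref{eq:mecke}, this part is at most
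\[
\int\E\Bigl[\operatorname{err}(z,S)\Bigl(\int\iota_S(z,x)\,d\lambda(x)+\sum_{x\in S}\iota_{S-x}(z,x)\Bigr)\Bigr]d\mu(z)\le2L\xi .
\]
The last step uses the second and third bounds of Lemma~\ref{lem:sens}.

\emph{The part with $q\in E^\circ(z,S)$.}
For fixed $z$ and $x$, the input $x$ enters $E^\circ(z,S)$ only if the martingale of conditional expectations of $\iota_S(z,x)$ along the second search reaches $\zeta^\circ$. By Doob's maximal inequality and \eqref{eq:iotakappa},
\begin{equation}\label{eq:doob}
\Prb\bigl(x\in E^\circ(z,S)\bigr)\le2L\,\kappa_t(z,x)/\zeta^\circ .
\end{equation}
Condition on $\mathcal F_i$, fix $z\in A_i$, and write $S=U_i+S'$. If $E^\circ(z,S')$ contains no element of $U_i+q$, then $E^\circ(z,S)=E^\circ(z,S')$ by the stopping property, so $q\notin E^\circ(z,S)$. The law of $S'$ is $\Po(\lambda)$ conditioned to miss the now fixed set $E_i$. By \eqref{eq:mass}, that event has probability at least $e^{-K}$, where $K=RL/\zeta$. So \eqref{eq:doob} and the definition of $A_i$ give
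\[
\Prb\bigl(q\in E^\circ(z,S)\mid\mathcal F_i\bigr)\le(|U_i|+1)\,e^K\,2L\delta/\zeta^\circ .
\]
By \eqref{eq:mass} again, this part is at most $2K(K+1)e^KL\delta/\zeta^\circ$.

Choose $\xi$ so that the first part is at most $\zeta^2\gamma/(2R)$. This fixes $\zeta^\circ$. Then choose $\delta$ so that the second part satisfies the same bound.
\end{proof}

\subsection{The locality theorem}

\begin{theorem}[Locality of Bayesian in-context learning]\label{thm:main}
For every $Q\ge2$, every loss $\phi$ and every $\epsilon\in(0,1)$, there are $R$ and $\delta>0$ with the following property. For every task family with $Q$ labels and every $t>0$, there is a $[0,1]$-valued function $F$ such that
\[
\ell(q\mid S_{(1+\epsilon)t})-\epsilon\ \le\ F\bigl(q,\Ret_{R,\delta}(q,S_t)\bigr)\ \le\ \ell(q\mid S_{(1-\epsilon)t})+\epsilon
\]
with probability at least $1-\epsilon$ over the query $q\sim\mu$ and the stream.
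\end{theorem}

\begin{proof}
Take $\eta$ from Lemma~\ref{lem:unsmooth}. Take $R,\zeta$ from Theorem~\ref{thm:search} with $\xi=\epsilon^3/16$. By Markov's inequality, $|\bar\ell(q\mid S_t)-\hat\ell_R(q\mid S_t)|\le\epsilon/2$ with probability at least $1-\epsilon/4$. Take $\delta$ from Proposition~\ref{prop:edges} with $\gamma=\epsilon/4$, and define $F(q,U):=\hat\ell_R(q\mid U)$.

When $U_R\subseteq\Ret_{R,\delta}(q,S_t)$, the retrieved subcontext agrees with $S_t$ on $E_R$. By the stopping property, $F$ then equals $\hat\ell_R(q\mid S_t)$. Combine this with Lemma~\ref{lem:unsmooth} for $f=\ell(q\mid\cdot)$. The failure probabilities sum to at most $\epsilon$.
\end{proof}

\begin{corollary}[Finite retrieval certificates]\label{cor:replace}
With the same $R,\delta$, let $U=\Ret_{R,\delta}(q,S_t)$, and let $S'\sim\Po((1+\epsilon)t\mu)$ be independent of the query and the stream. With probability at least $1-2\epsilon$,
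\[
\ell(q\mid U+S')\le\ell(q\mid S_{(1-\epsilon)t})+2\epsilon .
\]
In particular, take a linear family, the entropy loss and $\epsilon<\frac12$. Then the probability that $S_{(1-\epsilon)t}$ forces $q$ while $U+S'$ does not is at most $2\epsilon$.
\end{corollary}

\begin{proof}
Let $\tilde S$ be a conditionally independent copy of the stream given $(q,U)$. Applying Theorem~\ref{thm:main} to both streams gives
\[
\ell(q\mid\tilde S_{(1+\epsilon)t})\le\ell(q\mid S_{(1-\epsilon)t})+2\epsilon
\]
with probability at least $1-2\epsilon$. Breadth-first search finds $U$ by inspecting the context at time $t$ on a set of inputs determined by $(q,U)$. Thus $\tilde S_{(1+\epsilon)t}-U$ is conditionally Poisson, with intensity at most $(1+\epsilon)t\mu$. Add independent examples to turn it into $S'$, and use monotonicity. The last assertion follows from \eqref{eq:linear}.
\end{proof}

This solves Problem~\ref{prob:local}. By Proposition~\ref{prop:sparse}, the expected size of the certificate $U$ is bounded independently of the family and of $t$.

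\section{Emergence as absence of one-shot transfer}\label{sec:emergence}

We now consider a sequence of task families with a fixed $Q$, together with a sequence of lengths $t$. The index is suppressed, and all limits are taken along the sequence.

\begin{definition}[One-shot transfer]
The \emph{transfer index} at length $s$ is
\[
\tau(s):=s\iint\kappa_s(x,z)^2\,d\mu(x)\,d\mu(z).
\]
The sequence is \emph{transfer-free at scale $t$} if $\tau(ct)\to0$ for every constant $c>0$.
\end{definition}

By Proposition~\ref{prop:sparse}, $\tau\le\frac12$. The index is small exactly when a context is unlikely to contain an example with appreciable transfer to the query.

\begin{theorem}[When only context length matters]\label{thm:selfavg}
For a loss $\phi$, put $v_\phi(s)=\int\Var\ell(q\mid S_s)\,d\mu(q)$. The following are equivalent:
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item the sequence is transfer-free at scale $t$;
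\item $\int_0^Cv_\phi(ct)\,dc\to0$ for every $C>0$ and every loss $\phi$;
\item the same holds for the entropy loss.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (i). Fix $\epsilon$ and apply Theorem~\ref{thm:main} at length $s=ct$. The retrieved subcontext is nonempty with probability at most
\[
s\,(\mu\otimes\mu)\{\kappa_s\ge\delta\}\le\tau(s)/\delta^2\to0.
\]
Put $m(s)=\E\,\ell(q\mid S_s)$. Since $\ell(q\mid S_s)$ lies between the losses at lengths $(1\pm\epsilon)s$,
\[
v_\phi(s)\le\E\bigl|\ell(q\mid S_s)-F(q,\varnothing)\bigr|\le m((1-\epsilon)s)-m((1+\epsilon)s)+2\epsilon+o(1).
\]
As $0\le m\le1$, a change of variables shows that the difference of the two $m$-terms integrates over $c\in[0,C]$ to at most $2\epsilon C$. By bounded convergence, $\limsup\int_0^Cv_\phi(ct)\,dc\le4\epsilon C$. This proves (ii), which contains (iii).

Assume (iii), and write $v_H$ for the variance with the entropy loss. Put $j_s(x,z)=\E\,I(Y_x;Y_z\mid Y_{S_s})$. The term $k=1$ in \eqref{eq:parseval} gives $s\iint j_s^2\,d\mu\,d\mu\le v_H(s)$. Let $u=ct$ and $\gamma\in(0,1)$. Write $\kappa_u=\kappa'+\kappa''$, where $\kappa'$ is the contribution of the times $s\le\gamma u$. Then $\kappa'\le\gamma/2$, so Proposition~\ref{prop:sparse} gives $u\iint(\kappa')^2\le\gamma/4$. By Cauchy--Schwarz,
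\[
u\iint(\kappa'')^2\,d\mu\,d\mu\le\frac12\int_{\gamma u}^{2u}\frac{v_H(s)}s\,ds\le\frac1{2\gamma u}\int_0^{2u}v_H(s)\,ds\to0 .
\]
Hence $\limsup\tau(u)\le\gamma/2$ for every $\gamma$, which is (i).
\end{proof}

\subsection{Linear task families with arbitrary inputs}

In a linear family the entropy loss takes only the values $0$ and $1$. If it is nearly deterministic, it can change only by a jump.

\begin{definition}[Forcing time and subspace bound]
Let $T_q=\inf\{s:q\in\Span S_s\}$, and let $T'_q$ be the forcing time of the same query in an independent stream. Put
\[
r(s):=\E\rank S_s,\qquad
r^*(s):=\min_{\cV}\bigl(\dim\cV+s\,\mu(X\setminus\cV)\bigr),
\]
where $\cV$ ranges over the subspaces of $\F_Q^d$.
\end{definition}

Counting the examples outside $\cV$ shows that $r\le r^*$. The minimization is the one that defines the principal partition of a weighted matroid \cite{Fujishige}.

\begin{lemma}[Minimizing subspaces locate forcing times]\label{lem:locate}
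If $\cV$ attains the minimum in $r^*(s)$, then
\[
\E\bigl[(T_q-s)_+\one_{q\in\cV}+(s-T_q)_+\one_{q\notin\cV}\bigr]\le r^*(s)-r(s).
\]
\end{lemma}

\begin{proof}
The right side equals
\[
\E\bigl[\dim\cV-\dim(\cV\cap\Span S_s)\bigr]
+\E\Bigl[\bigl|S_s|_{X\setminus\cV}\bigr|-\dim\bigl((\cV+\Span S_s)/\cV\bigr)\Bigr].
\]
Each arrival after time $s$ that lies in $\cV$ but outside the current span raises the dimension of the intersection. So the first expectation is at least $\int_s^\infty\Prb(q\in\cV,\,T_q>u)\,du$. The second counts the arrivals before $s$ that lie outside $\cV$ but inside the sum of $\cV$ and the current span. It is therefore at least $\int_0^s\Prb(q\notin\cV,\,T_q\le u)\,du$. These two integrals add up to the left side.
\end{proof}

\begin{theorem}[Exact criterion for emergence]\label{thm:linear}
For any sequence of linear families over a fixed finite field, the following are equivalent:
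\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item the sequence is transfer-free at scale $t$;
\item forcing times are sharp at scale $t$: for every $C>0$,
\[
\E\bigl|\min(T_q,Ct)-\min(T'_q,Ct)\bigr|=o(t);
\]
\item $r(ct)=r^*(ct)-o(t)$ for every $c>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
For fixed $q$, put $\theta_q(s)=\Prb(T_q\le s)$ and $v_q=\theta_q(1-\theta_q)$. The expectation in (ii) equals $2\int_0^{Ct}\E v_q(s)\,ds$. By \eqref{eq:linear}, $v_q(s)=\Var H(q\mid S_s)$. So (i) and (ii) are equivalent by Theorem~\ref{thm:selfavg}.

Assume (ii). Call $x\in S_s$ \emph{essential} if $x\notin\Span(S_s-x)$, and let $\cV$ be the span of the inessential examples. The essential examples form a basis of $\Span S_s$ modulo $\cV$. By \eqref{eq:mecke}, their expected number is $s\,\Prb(q\notin\Span S_s)$. Using the random subspace $\cV$ in the definition of $r^*$ gives
\[
r^*(s)-r(s)\le s\,\Prb(q\in\Span S_s\setminus\cV).
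\]
If $q\in\Span S_s\setminus\cV$, then deleting some essential example removes $q$ from the span. Fix $\gamma\in(0,1)$, and delete each example independently with probability $\gamma$. For each fixed $q$ we obtain
\[
\gamma\,\Prb(q\in\Span S_s\setminus\cV)\le\theta_q(s)-\theta_q((1-\gamma)s).
\]
The right side is at most $2v_q(s)+2v_q((1-\gamma)s)$, unless $\theta_q((1-\gamma)s)<\frac12\le\theta_q(s)$. The exceptional $s\le Ct$ lie in an interval of length at most $\gamma Ct$. Hence
\[
\int_0^{Ct}(r^*-r)\,ds\le Ct\,\bigl(\gamma Ct+o(t)\bigr).
\]
Since $\gamma$ is arbitrary, the integral is $o(t^2)$. The function $r^*-r$ is nonnegative, is $1$-Lipschitz, and vanishes at $0$. It is therefore $o(t)$ throughout $[0,Ct]$, which is (iii).

Assume (iii), and fix $\gamma>0$. For $s=ct$, Lemma~\ref{lem:locate} and Markov's inequality give
\[
\Prb(T_q\le s-\gamma t,\ T'_q\ge s+\gamma t)\le\frac{r^*(s)-r(s)}{\gamma t}\to0 .
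\]
If the truncated times in (ii) differ by more than $3\gamma t$, then this event or its mirror image occurs for some multiple $s$ of $\gamma t$ in $[0,Ct]$. There are boundedly many such multiples, so (ii) follows.
\end{proof}

This solves Problem~\ref{prob:emergence}. When the conditions hold, Lemma~\ref{lem:locate} also locates the jump: a typical query becomes forced at about the length at which it enters the minimizing subspace.

Call $\mu$ \emph{balanced} if $\mu(X\cap\cV)\le\dim\cV/d$ for every subspace $\cV$. Uniform nonzero vectors and uniform coordinate vectors are both balanced.

\begin{corollary}[Universality of the jump at the dimension]\label{cor:balanced}
For balanced linear families over a fixed finite field, $T_q/d\to1$ in probability if and only if $\tau(d)\to0$.
\end{corollary}

\begin{proof}
If $T_q/d\to1$, then Theorem~\ref{thm:linear}(ii) holds with $t=d$, so $\tau(d)\to0$. Conversely, for $c\le1$ we have $\kappa_{cd}\le\kappa_d/c$, and hence $\tau(cd)\le\tau(d)/c\to0$. With $C=1$, the proofs of (i)$\Rightarrow$(ii)$\Rightarrow$(iii) use only these values of $c$. They give $r^*(d)-r(d)=o(d)$. By balance, both $\{0\}$ and $\F_Q^d$ attain the minimum at $s=d$. Applying Lemma~\ref{lem:locate} to each gives $\E|T_q-d|=o(d)$.
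\end{proof}

\begin{remark}
Symmetry is one way to check the criterion. Suppose that $\mu$ is uniform and that the family is invariant under a doubly transitive group of permutations of $X$. Then $\kappa_t$ is constant off the diagonal, and Proposition~\ref{prop:sparse} gives $\tau(t)\le t/|X|+1/t$. Such a family, linear or not, is transfer-free whenever $1\ll t\ll|X|$, however small the sampled fraction of inputs is.
\end{remark}

\section{Problems that remain}

\begin{problem}[Size of retrieval certificates]
Determine how $R$ and $1/\delta$ must grow as $\epsilon\to0$.
\end{problem}

Theorem~\ref{thm:levelone} is proved by contradiction, and we give no explicit bounds.

\begin{problem}[Large alphabets]
For the entropy loss, can $R$ and $\delta$ be chosen independently of $Q$?
\end{problem}

The proof of Proposition~\ref{prop:sketch} loses powers of $Q$. It therefore does not cover growing fields or real-valued labels.

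\section{Scope and limiting examples}

The theorems concern Bayes-optimal prediction from independent examples, and the scale is context length. They apply to a trained model only insofar as it behaves like such a predictor. The loss is averaged over labels. Locality thus identifies the inputs that affect the quality of a prediction, while computing the prediction may still require all the labels. Sharpness is a statement about individual queries, so the average curve can be smooth if different queries jump at different lengths.

Three features of Theorem~\ref{thm:main} cannot be removed. Each example below is a linear family over $\F_2$ with the entropy loss.

\paragraph{The slack in length.}
Take uniform nonzero inputs in $\F_2^d$ and $t=d$. The family is transfer-free, so with high probability nothing is retrieved. Yet each query is forced with probability tending to $\frac12$, because the number of examples fluctuates by about $\sqrt d$. No function of the retrieved examples approximates the loss at exactly length $t$.

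\paragraph{The growing number of hops.}
Take uniform inputs $e_i+e_j$, $i\ne j$, and $t=d$. A context is a random graph of mean degree $2$, and a query is forced when its endpoints are connected. By symmetry and Proposition~\ref{prop:sparse}, disjoint edges have transfer $O(1/d)$. For fixed $\delta$ and large $d$, retrieval therefore sees only edges within $R$ steps of the query.

With probability bounded below in terms of $R$, these edges form two disjoint paths of length $R$, one from each endpoint. Condition on this, and let $\epsilon\le\frac14$. With probability bounded below, both paths are present and attached to the giant component at time $(1-\epsilon)t$. With probability bounded below, one path is still a whole component at time $(1+\epsilon)t$. The first event requires $F\le\epsilon$ and the second requires $F\ge1-\epsilon$. Hence no fixed $R$ works for all $\epsilon$.

\paragraph{The typical query.}
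Take $\mu$ uniform on $\{e_i,\,e_i+e_0:1\le i\le m\}$ and $t=2\sqrt m$, and prescribe the query $e_0$. It is forced exactly when the context contains a pair $e_i,\,e_i+e_0$. At length $ct$ this has probability tending to $1-e^{-c^2}$. An input $x$ can be decisive only if its partner is present, so $\kappa_t(e_0,x)=O(m^{-1/2})$. The transition is gradual although nothing is retrieved. Locality thus fails for general monotone events, and even for individual span events. Theorem~\ref{thm:main} shows that in every task family, queries of this kind make up only a small part of the input distribution.

\section{Conclusion}

For a typical query, a random context acts through its length and through a bounded number of examples reached by following pairwise links. This holds for every prior with a fixed finite alphabet. Any further effect would produce many disjoint influential groups in a longer context. A sketch of small entropy would detect those groups, and the chain rule allows such a sketch to help only a few queries.

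For linear tasks this gives an exact account of emergence in context length. Forcing times are sharp precisely when one-shot transfer vanishes, and they are then located by the subspace bound on the rank.

\end{document}
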